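\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,algosection]{algorithm2e}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\mc}{\mathcal}
\newcommand{\ARL}{\operatorname{ARL2FA}}
\newcommand{\ESADD}{\operatorname{ESADD}}
\newcommand{\esssup}{\operatorname*{ess\,sup}}
\newcommand{\exend}{\hfill\ensuremath{\blacksquare}}

\title{\bf Universality of Kernel Cumulative Sum Algorithms for\\ Low-Memory Change Detection with Bounded Likelihood Ratios}
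\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An online change detector has to summarize a long stream in a small state. Kernel methods are one way to do this, and we ask whether any other way can be much better. We consider independent observations, a reference distribution, and an arbitrary family of post-change distributions whose likelihood ratios are bounded by a constant. Suppose that some detector has worst case delay $n$ on the family and time to false alarm at least $16n$, and that it carries $o(\log^2 n)$ bits and $o(\log n)$ raw observations from step to step. We prove that the Kernel CUSUM of Flynn and Yoo then attains delay $n^{2+o(1)}\log\gamma$ at every false alarm time $\gamma\ge16$, and that a randomly projected variant attains $n^{1+o(1)}\log\gamma$. The kernels depend on the reference distribution and on the family. The exponent $2$ in the first bound is optimal, and so are both memory limits for the second. The main step is a streaming lower bound: $M\ge\log n$ bits of memory improve on the inverse of the best squared Maximum Mean Discrepancy by a factor of at most $2^{O(\sqrt M)}$. It also shows that learning a $d$-bit parity in one pass over $2^{d-s}$ examples takes $\Omega(d+s^2)$ bits, which matches the known upper bound.
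\end{abstract}

\section{Introduction}

This paper is about how quickly a change in a data stream can be found by an algorithm that remembers very little of what it has seen. A monitor attached to a sensor, a network link or a running simulation typically updates a few numbers and then discards each observation. At the same time, its designer seldom knows which of many possible changes will occur.

When the distributions before and after the change are both known, small memory costs nothing. The Cumulative Sum (CUSUM) procedure \cite{page} keeps one number and is exactly optimal \cite{lorden71,moustakides}. When the new distribution is only known to lie in a large family, the classical remedies are to run one CUSUM per candidate or to keep a window of past data. Both can take a great deal of memory.

Flynn and Yoo \cite{flynnyoo} kept the one-number recursion by replacing the log-likelihood ratio with an estimate of the squared Maximum Mean Discrepancy (MMD) \cite{gretton}, computed against samples from the reference distribution. Their Kernel CUSUM (KCUSUM) detects every change whose MMD exceeds a chosen level. The guarantee is relative to a kernel, as are those of later kernel detectors. It does not say what is lost by committing to kernels in the first place. Some other small recursion, such as a nonlinear filter or a recurrent network, might detect a family of changes that no kernel sees well.

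We show that this does not happen when the observations are independent and the likelihood ratios are bounded. To a family of changes we attach its \emph{kernel margin} $\lambda_*$, the largest squared MMD that one normalized kernel can guarantee over the whole family. Our main result (Theorem \ref{thm:converse}) concerns any detector with delay $n$ and time to false alarm at least $16n$. If it stores $o(\log^2n)$ bits and $o(\log n)$ raw observations, then $\lambda_*\ge n^{-1-o(1)}$. The detector may use unlimited computation and unlimited reference data, and the observations may have any dimension. It follows that the KCUSUM with a suitable kernel has delay $n^{2+o(1)}\log\gamma$ at false alarm time $\gamma$, and that a projected KCUSUM has delay $n^{1+o(1)}\log\gamma$ (Corollary \ref{cor:universal}). In this memory range, and for a wide range of $\gamma$, the optimal delay is therefore $\lambda_*^{-1+o(1)}$ for every family (Corollary \ref{cor:char}). The kernel is obtained by convex duality, and we make no claim about the cost of computing it.

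Section \ref{sect:model} sets up the detection problem and the memory model, and Section \ref{sect:margin} introduces the kernel margin. The universality results are in Section \ref{sect:main}, and the streaming bound behind them is proved in Section \ref{sect:stream}. Section \ref{sect:sharp} shows in what sense the bounds are sharp.

\section{Cumulative Sum algorithms and memory}\label{sect:model}

Let $x_1,x_2,\ldots$ be independent observations in a measurable space $\mc X$. Under $\Prob_\infty$ they all have the reference distribution $p_0$. Under $\Prob^p_t$ they have distribution $p_0$ before time $t$ and distribution $p$ from time $t$ on. The distribution $p$ is an unknown member of a non-empty, possibly infinite, family $\mc A$. Except in Remark \ref{rem:tails}, we assume that for some $\Lambda\ge2$,
\begin{equation}\label{eq:lr}
L_p=\frac{dp}{dp_0}\le\Lambda\qquad\text{for all }p\in\mc A .
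\end{equation}
We write $\Delta_p=L_p-1$. Inner products and norms of functions on $\mc X$ are those of $L^2(p_0)$, so $|\Delta_p|\le\Lambda$ and $\|\Delta_p\|^2\le\Lambda$. Logarithms are natural unless a base is shown. The letters $c,C,C_0,C_1,\ldots$ denote absolute constants, and the value of $c$ may change between occurrences.

A detector is a stopping time $T$ for the filtration $\mc F_t$ generated by the observations and the random draws made up to time $t$. As in \cite{lorden71,flynnyoo}, it is judged by its average run length to false alarm and its worst case delay:
\[
\ARL=\E_\infty[T],\qquad
\ESADD=\sup_{p\in\mc A}\,\sup_{t\ge1}\,\esssup\E^p_t[(T-t)^+\mid\mc F_{t-1}].
\]
The delay here is also the worst case over $\mc A$. A detector that ignores the data can have $\ESADD\approx\ARL$. Our hypothesis below, $\ESADD\le n$ and $\ARL\ge16n$, only asks for a constant factor improvement on this.

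The algorithms we construct are \emph{block CUSUMs}. The stream is cut into blocks of length $b$. A fixed rule turns the observations of block $i$, together with fresh randomness, into an increment $v_i$. Starting from $Z_0=0$ we set $Z_i=\max\{0,Z_{i-1}+v_i\}$, and we stop at the end of the first block with $Z_i>h$. The following bounds are classical, and \cite{flynnyoo} uses them with $b=2$.

\begin{prop}\label{prop:cusum}
If $\E_\infty[e^{\beta v_1}]\le1$ for some $\beta>0$, then a block CUSUM has $\ARL\ge be^{\beta h}$. If $\E^p_1[v_1]\ge\mu>0$ and $\E_1^p[(v_1^+)^2]\le\sigma^2$ for all $p\in\mc A$, then
$\ESADD\le b\,(1+h/\mu+\sigma^2/\mu^2)$.
\end{prop}
\begin{proof}
The short argument is recalled in the appendix.
\end{proof}

We compare these algorithms with a much larger class.

\begin{defn}\label{def:memory}
A detector has \emph{memory $(M,w)$} if between steps it keeps only $M$ bits and $w$ slots, where each slot can hold one observation exactly. At step $t$ it sees $t$, $x_t$, the bits, the slots, and a read-only random tape that is independent of the data. As a measurable function of these, it rewrites the bits, may copy $x_t$ over one of the slots, and decides whether to raise an alarm.
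\end{defn}

The tape can hold an infinite database of samples from $p_0$. The update rule may depend on $p_0$ and $\mc A$, and neither its description nor the work done within a step is charged. The class contains all finite precision recursions, sliding window methods, and methods that select landmarks adaptively from the stream.

\section{The kernel margin}\label{sect:margin}

By a kernel we mean a function $k(x,y)=\sum_j\psi_j(x)\psi_j(y)$, where $\psi=(\psi_1,\psi_2,\ldots)$ is a measurable map from $\mc X$ to $\ell^2$. We write $|\cdot|$ for the norm of $\ell^2$. The kernel is \emph{normalized} if $\E_{p_0}[k(x,x)]=\sum_j\|\psi_j\|^2\le1$. For instance, the Gaussian kernel is normalized. The squared MMD is
\begin{equation}\label{eq:mmd}
d_k(p_0,p)^2=\big|\E_p[\psi]-\E_{p_0}[\psi]\big|^2=\sum_j\langle\psi_j,\Delta_p\rangle^2 .
\end{equation}
The KCUSUM of \cite{flynnyoo} is the block CUSUM with $b=2$ and increment $g-\delta$. Here $\delta>0$ is a parameter and, for a block $x,x'$ and fresh samples $y,y'$ from $p_0$,
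\begin{equation}\label{eq:g}
g=k(x,x')+k(y,y')-k(x,y')-k(x',y)=\big(\psi(x)-\psi(y)\big)\cdot\big(\psi(x')-\psi(y')\big).
\end{equation}
The mean of $g$ is $0$ before the change and $d_k(p_0,p)^2$ after it. Besides the number $Z$, the algorithm needs one slot.

We define the \emph{kernel margin} of the family as
\[
\lambda_*=\sup_{k\text{ normalized}}\ \inf_{p\in\mc A}\ d_k(p_0,p)^2 .
\]
It has a dual description. For a finitely supported prior $\pi$ on $\mc A$, let
\[
\lambda(\pi)=\sup_{\|f\|\le1}\E_\pi\big[\langle f,\Delta_p\rangle^2\big].
\]
This is the squared norm of the map $f\mapsto(\langle f,\Delta_p\rangle)_p$ from $L^2(p_0)$ to $L^2(\pi)$, and hence also of its adjoint $\zeta\mapsto\E_\pi[\zeta(p)\Delta_p]$.

\begin{lem}\label{lem:dual}
We have $\lambda_*=\inf_\pi\lambda(\pi)$. Moreover, if $0<\lambda\le\lambda_*$ and $J=\lceil2\Lambda/\lambda\rceil$, there are orthogonal functions $\psi_1,\ldots,\psi_J$ with
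\begin{equation}\label{eq:features}
\sum_{j\le J}\|\psi_j\|^2\le1,\qquad\sum_{j\le J}\langle\psi_j,\Delta_p\rangle^2\ge\lambda/2\quad\text{for all }p\in\mc A .
\end{equation}
\end{lem}
\begin{proof}
This is a minimax argument, given in the appendix.
\end{proof}

\begin{example}\label{ex:interaction}
Suppose $d$ sensors report independent uniform signs. After the change, an unknown set $S$ of $r$ sensors develops an interaction, so that $L_p(x)=1+\varepsilon\prod_{i\in S}x_i$ with $0<\varepsilon\le1$. The functions $\Delta_p$ are orthogonal, so the uniform prior has $\lambda(\pi)=\varepsilon^2/\binom dr$. The kernel $\binom dr^{-1}\sum_{|S|=r}\prod_{i\in S}x_iy_i$ attains this value, which is therefore $\lambda_*$. For fixed $r$ and $\varepsilon$, Corollary \ref{cor:char} will show that the optimal low-memory delay is $d^{\,r+o(1)}$. By contrast, $\binom dr$ parallel CUSUMs have a delay that is logarithmic in $d$ and in the time to false alarm.
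\exend
\end{example}

\subsection{Other related work}

Kernel detectors have been built from sliding windows \cite{scanb,weixie} and from random features \cite{newma,rff}. Kalinke and Gavioli-Akilagun \cite{rff} prove minimax optimality, up to logarithms, over changes that are separated in the MMD of a given kernel. Kernel selection for the linear MMD statistic is studied in \cite{kernelchoice}. Our question runs in the other direction. The family of changes is arbitrary, and the kernel is the conclusion.

Our lower bound belongs to the theory of time--space tradeoffs for learning. Raz \cite{raz16} proved that learning a $d$-bit parity takes $\Omega(d^2)$ bits or exponentially many examples. This was extended to learning problems that satisfy spectral or extractor conditions in \cite{raz17,grt,boy}. Various testing problems are treated in \cite{daganshamir,gkr,planted,highdim}. The closest general statement we know is due to Gonen, Lovett and Moshkovitz \cite{glm}: a Boolean class that is learnable with $n$ examples and $M$ bits has statistical query dimension at most $\max\{\mathrm{poly}(n),2^{O(\sqrt M)}\}$. Spectral quantities like $\lambda(\pi)$, and minimax arguments over priors, are also standard for statistical queries \cite{feldman}. Theorem \ref{thm:converse} concerns detection in general families of distributions and allows stored observations. Most importantly it has $n$ in place of $\mathrm{poly}(n)$, which is what identifies the optimal delay.

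Sharp sample exponents have recently been studied for parity. The preprint \cite{parity} shows that learning from $2^{d-s}$ examples takes $\Omega(d+s^3/d)$ bits and that $O(d+s^2)$ bits suffice. It leaves open whether $O(d)$ bits suffice when $s=d^{3/5}$. Corollary \ref{cor:parity} closes this gap.

From Raz \cite{raz17} we take two ideas: truncating the computation when a posterior probability becomes large, and using a high moment to show that any one informative state is unlikely. The new work lies in bounding the total truncated mass without paying for each time step, or each time scale, separately.

\section{Universality of the Kernel CUSUM}\label{sect:main}

We first describe what a margin buys. In addition to the KCUSUM we use Algorithm \ref{algo:proj}, which projects the feature map onto a random direction and sums over a block before it updates $Z$. The projection is the sketch of Alon, Matias and Szegedy \cite{ams}. It uses four-wise independent signs, which can be generated from a seed of $O(\log J)$ bits. In the algorithm, $\mathrm{round}(z)$ is one of the two integers adjacent to $z$, chosen at random so that its mean is $z$.

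\begin{algorithm}[t]
\caption{Projected KCUSUM\label{algo:proj}}
\DontPrintSemicolon
\textbf{input:} features $\psi_1,\ldots,\psi_J$, block length $b$, threshold $h$\;
$Z\leftarrow0$\;
\For{\upshape each block of $b$ consecutive observations}{
draw four-wise independent uniform signs $s_1,\ldots,s_J$, and let $f=\sum_js_j\psi_j$\;
$W\leftarrow0$\;
\For{\upshape each observation $x$ in the block}{
sample $y$ from $p_0$\;
\lIf{$|W|<30\sqrt b$}{$W\leftarrow W+\mathrm{round}(f(x)-f(y))$}
}
\leIf{$|W|\ge30\sqrt b$}{$v\leftarrow29$}{$v\leftarrow-1$}
$Z\leftarrow\max\{0,Z+v\}$\;
\lIf{$Z>h$}{raise an alarm and exit}
}
\end{algorithm}

\begin{thm}\label{thm:achieve}
Assume \eqref{eq:lr}, and let $0<\lambda\le\lambda_*$.
\begin{enumerate}
\item[(a)] There are a bounded kernel and a $\delta>0$ such that, for every $\gamma\ge16$, the KCUSUM with a suitable threshold has $\ARL\ge\gamma$ and $\ESADD\le C\Lambda^2\lambda^{-2}\log\gamma$.
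\item[(b)] There are features and a block length such that, for every $\gamma\ge16$, Algorithm \ref{algo:proj} with a suitable threshold has $\ARL\ge\gamma$ and $\ESADD\le C\Lambda\lambda^{-1}\log\gamma$. It stores $O(\log(\Lambda/\lambda)+\log\log\gamma)$ bits and no observations.
\end{enumerate}
\end{thm}
\begin{proof}
Let $\psi=(\psi_1,\ldots,\psi_J)$ be as in \eqref{eq:features}, and note that $\lambda\le\Lambda$.

(a) Put $H=5\Lambda/\sqrt\lambda$ and use the kernel with feature map $\bar\psi=\psi\,1\{|\psi|\le H\}$. The truncation moves $\E_{p_0}[\Delta_p\psi]$ by at most $\Lambda\E_{p_0}[|\psi|^2]/H\le\sqrt\lambda/5$. Since $\sqrt{1/2}-1/5\ge1/2$, we get $d_k(p_0,p)^2\ge\lambda/4$ for all $p\in\mc A$. Take $\delta=\lambda/8$.

The two factors in \eqref{eq:g} are independent and have norm at most $2H$. Each has mean squared norm at most $2$ before the change, and at most $2(\Lambda+1)\le3\Lambda$ after it. Hence
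\[
|g|\le4H^2,\qquad\E_\infty[g^2]\le4,\qquad\E_1^p[g^2]\le9\Lambda^2 .
\]
Let $\beta=1/(4H^2)=\lambda/(100\Lambda^2)$. As $e^z\le1+z+z^2$ for $|z|\le1$, we have $\E_\infty[e^{\beta g}]\le e^{4\beta^2}\le e^{\beta\delta}$. Now apply Proposition \ref{prop:cusum} with $h=\beta^{-1}\log\gamma$, $\mu=\lambda/8$ and $\sigma^2=9\Lambda^2$.

(b) Take $b=\lceil7200\Lambda/\lambda\rceil$ and $h=30\log\gamma$. By orthogonality, $\|f\|\le1$ for every choice of signs. We have $v=29$ exactly when some partial sum of the $b$ rounded differences reaches $30\sqrt b$ in absolute value. Given the signs, these differences are independent.

Before the change they have mean $0$ and variance at most $3$. Kolmogorov's maximal inequality gives $\Prob_\infty(v=29)\le1/300$, so
\[
\E_\infty[e^{v/30}]\le e^{-1/30}\big(1+(e-1)/300\big)\le1 .
\]

After the change they have mean $m=\langle f,\Delta_p\rangle$ and variance at most $2\Lambda$. Over the signs, $\E[m^2]\ge\lambda/2$ and $\E[m^4]\le3\E[m^2]^2$. By the Paley--Zygmund inequality, $m^2\ge\lambda/4$ with probability at least $1/12$. On that event $b|m|\ge60\sqrt b$. Chebyshev's inequality then bounds the probability that the full sum is below $30\sqrt b$ in absolute value by $8\Lambda/(bm^2)\le1/100$. Therefore
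\begin{equation}\label{eq:flag}
\Prob^p_1(v=29)\ge0.08>1/15 ,
\end{equation}
and $\E^p_1[v]\ge1$. Proposition \ref{prop:cusum} gives $\ARL\ge\gamma$ and $\ESADD\le b(h+842)$.

The state consists of the seed, the position in the block, and the integers $Z$ and $W$. Once $|W|\ge30\sqrt b$, only that fact has to be remembered. This gives the memory bound.
\end{proof}

The main theorem is the converse: a detector with small memory forces a large margin. For a memory budget $(M,w)$ put
\begin{equation}\label{eq:G}
G(n)=\sqrt{\big(M+(w+1)\log n\big)\log\Lambda}+(w+1)\log\Lambda .
\end{equation}

\begin{thm}\label{thm:converse}
Assume \eqref{eq:lr}, and let $n\ge2$ be an integer. If some detector with memory $(M,w)$ has $\ESADD\le n$ and $\ARL\ge16n$, then
\[
\lambda_*\ \ge\ \frac{e^{-C\,G(n)}}{n}.
\]
\end{thm}
\begin{proof}
Let $N=4n$. We start with a window argument like that of Lai \cite{lai}. There is a $t\in\{1,N+1,2N+1,\ldots\}$ with $\Prob_\infty(T\ge t)>0$ and
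\begin{equation}\label{eq:win0}
\Prob_\infty(T<t+N\mid T\ge t)\le1/4 .
\end{equation}
Otherwise $\Prob_\infty(T>jN)<(3/4)^j$ for all $j\ge1$, which would give $\E_\infty[T]<4N=16n$. Since $\{T\ge t\}\in\mc F_{t-1}$, Markov's inequality and the delay bound give
\begin{equation}\label{eq:win1}
\Prob^p_t(T<t+N\mid T\ge t)\ge3/4\qquad\text{for all }p\in\mc A .
\end{equation}

The tape and $x_1,\ldots,x_{t-1}$ have the same joint law under $\Prob_\infty$ and under every $\Prob_t^p$. They determine the event $\{T\ge t\}$ and the memory contents after step $t-1$. Suppose a finitely supported prior had $N\lambda(\pi)\le e^{-C_1G(N)}$, with $C_1$ as in Theorem \ref{thm:stream} below. Conditionally on the tape and $x_1,\ldots,x_{t-1}$, that theorem applies to the next $N$ steps. Averaging, the probability in \eqref{eq:win0} and the $\pi$-average of the probability in \eqref{eq:win1} would differ by at most $1/4$, which is false.

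Hence $\lambda(\pi)>e^{-C_1G(N)}/N$ for every $\pi$. The claim follows from Lemma \ref{lem:dual}, because $G(4n)\le2G(n)$ and $G(n)\ge\log2$.
\end{proof}

\begin{cor}\label{cor:universal}
Under the hypotheses of Theorem \ref{thm:converse}, let $R=e^{C_2G(n)}$, where $C_2$ is a large enough absolute constant. With suitable kernels, and for every $\gamma\ge16$:
\begin{enumerate}
\item[(a)] the KCUSUM attains $\ARL\ge\gamma$ with $\ESADD\le(nR)^2\log\gamma$;
\item[(b)] Algorithm \ref{algo:proj} attains $\ARL\ge\gamma$ with $\ESADD\le nR\log\gamma$, and stores $O(\log(nR)+\log\log\gamma)$ bits.
\end{enumerate}
If $\Lambda$ is fixed, $M=o(\log^2n)$ and $w=o(\log n)$, then $R=n^{o(1)}$.
\end{cor}
\begin{proof}
Use Theorem \ref{thm:achieve} with $\lambda=e^{-CG(n)}/n$. The constants and the powers of $\Lambda$ are absorbed in $R$, since $G(n)\ge\log\Lambda\ge\log2$.
\end{proof}

\begin{cor}\label{cor:char}
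Consider a sequence of problems that satisfy \eqref{eq:lr} with a fixed $\Lambda$, and in which $n_*=1/\lambda_*$ is finite and tends to infinity. Suppose that $\gamma\ge n_*$ and $\log\gamma=n_*^{o(1)}$. Suppose also that $w=o(\log n_*)$ and $C_3\log n_*\le M=o(\log^2n_*)$, for a large enough absolute constant $C_3$. Then the least $\ESADD$ among detectors with memory $(M,w)$ and $\ARL\ge\gamma$ is $n_*^{1+o(1)}$.
\end{cor}
\begin{proof}
The upper bound is Theorem \ref{thm:achieve}(b). For the lower bound fix $\varepsilon\in(0,1)$ and let $n=\lceil n_*^{1-\varepsilon}\rceil$. Eventually $\gamma\ge16n$ and $ne^{CG(n)}<n_*$, so Theorem \ref{thm:converse} rules out $\ESADD\le n$.
\end{proof}

\begin{rem}\label{rem:tails}
Corollary \ref{cor:universal}(b) remains true if \eqref{eq:lr} is weakened to $p\ll p_0$ and $p(L_p>\Lambda)\le1/(100nR)$. Let $p'$ be $p$ conditioned on $\{L_p\le\Lambda\}$. Then $L_{p'}\le2\Lambda$, and $p'$ is within total variation distance $1/(100nR)$ of $p$. Replacing $p$ by $p'$ changes \eqref{eq:win1} by at most $1/25$, so the proof of Theorem \ref{thm:converse} applies to the family $\{p'\}$. The algorithm built for that family has $b\le nR$ when $C_2$ is large. Returning to $p$ thus lowers \eqref{eq:flag} by at most $0.01$, and it stays above $1/15$.

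This covers any family of shifts of norm at most $1$ in the mean of a standard Gaussian vector, in any dimension. There $\log\Lambda=1+2\sqrt{\log n}$ gives $p(L_p>\Lambda)\le n^{-2}$, and $R=n^{o(1)}$ when $M=o(\log^{3/2}n)$ and $w=o(\log^{1/2}n)$.
\end{rem}

\section{The streaming lower bound}\label{sect:stream}

We first treat machines with finitely many states, and then reduce stored observations to that case. For the reduction we let the distributions depend on time.

\begin{prop}\label{prop:finite}
Let $\theta$ have a finitely supported law $\pi$, and let $N\ge2$ and $\Lambda\ge2$. Let $x_1,\ldots,x_N$ be independent under $\Prob_0$ and under each $\Prob_\theta$. Suppose that the law of $x_t$ under $\Prob_\theta$ has density $1+\Delta_{\theta,t}\le\Lambda$ with respect to its law under $\Prob_0$, and that for all $t$ and all functions $\zeta$,
\begin{equation}\label{eq:spectral}
\E_0\Big[\big(\E_\pi[\zeta(\theta)\Delta_{\theta,t}(x_t)]\big)^2\Big]\le\lambda\,\E_\pi[\zeta(\theta)^2].
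\end{equation}
Let $V_0$ be constant, and let $V_t$ be a function of $(t,V_{t-1},x_t)$ with at most $S$ values. Put $G_0=\sqrt{\log(NS)\log\Lambda}+\log\Lambda$. If $N\lambda\le e^{-C_0G_0}$, then the laws of $V_N$ under $\Prob_0$ and under the mixture $\E_\pi\Prob_\theta$ are within total variation distance $1/10$.
\end{prop}

The plan is to switch the signal off as soon as the state becomes too informative about $\theta$. The modified stream is undetectable (Steps 1 and 2). The rest of the proof shows that the switch is rarely used.

\begin{proof}
Fix
\[
r=2+\Big\lceil\sqrt{\log(NS)/\log\Lambda}\,\Big\rceil,\qquad\alpha=1-\frac1r,\qquad B=20e^{G_0},\qquad\kappa=r\Lambda^rB\lambda .
\]
Under $\Prob_0$ the states form a Markov chain. States of $\Prob_0$-probability zero are ignored.

\medskip\noindent\emph{Step 1: the modified process.}
For each $\theta$ we define a law $\mathbb Q_\theta$ by induction on $t$. Once the process is defined up to time $t$, let
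\[
\rho_t(v,\theta)=\frac{\mathbb Q_\theta(V_t=v)}{\Prob_0(V_t=v)},
\]
and call $(t,v)$ \emph{hot} for $\theta$ if $\rho_t(v,\theta)>B$. Let $\tau$ be the first time at which $(t,V_t)$ is hot. The observation $x_{t+1}$ is drawn as under $\Prob_\theta$ if $\tau>t$, and as under $\Prob_0$ otherwise.

Put $a_t(v,\theta)=\mathbb Q_\theta(V_t=v,\tau>t)/\Prob_0(V_t=v)$. It vanishes on hot states, so $0\le a_t\le\min\{\rho_t,B\}$. We have $\rho_0=1$ and
\begin{equation}\label{eq:rec}
\rho_{t+1}(V_{t+1},\theta)=\E_0\big[\rho_t(V_t,\theta)+a_t(V_t,\theta)\Delta_{\theta,t+1}(x_{t+1})\,\big|\,V_{t+1}\big].
\end{equation}
The integrand lies in $[0,\Lambda\rho_t]$, and it equals $\rho_t$ when $\rho_t>B$. By induction,
\begin{equation}\label{eq:cap}
\rho_t\le\Lambda B\qquad\text{for all }t .
\end{equation}

For a set $U$ of parameters, a time $t<N$ and a state $u$, write
\[
y=\E_\pi[1_U\,\rho_t(u,\theta)],\qquad\xi=\E_\pi[1_U\,a_t(u,\theta)\Delta_{\theta,t+1}(x_{t+1})].
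\]
Since $a_t^2\le B\rho_t$, assumption \eqref{eq:spectral} gives
\begin{equation}\label{eq:onestep}
0\le y+\xi\le\Lambda y,\qquad\E_0[\xi]=0,\qquad\E_0[\xi^2]\le\lambda By .
\end{equation}

\medskip\noindent\emph{Step 2: the modified process is undetectable.}
Let $U$ contain all parameters. Then $y$ is the density of $V_t$ under $\E_\pi\mathbb Q_\theta$ with respect to $\Prob_0$. If $y=0$ then $\xi=0$, and otherwise
\[
(y+\xi)\log(y+\xi)\le(y+\xi)\log y+\xi+\xi^2/y .
\]
By \eqref{eq:rec}, Jensen's inequality and \eqref{eq:onestep}, the relative entropy $\E_0[y\log y]$ grows by at most $\lambda B$ per step. By Pinsker's inequality, the laws of $V_N$ under $\E_\pi\mathbb Q_\theta$ and $\Prob_0$ are within total variation distance $\sqrt{N\lambda B/2}$.

\medskip\noindent\emph{Step 3: reduction to a probability under $\Prob_0$.}
The laws $\Prob_\theta$ and $\mathbb Q_\theta$ agree up to time $\tau$, so their total variation distance is at most $\mathbb Q_\theta(\tau\le N)$. We claim that
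\begin{equation}\label{eq:lastexit}
\mathbb Q_\theta(\tau\le N)\le\Lambda B\ \Prob_0(\tau\le N).
\end{equation}
Fix $\theta$ and let $D_s(v)=\mathbb Q_\theta(V_s=v,\tau=s)/\Prob_0(V_s=v)$, which vanishes unless $(s,v)$ is hot. After time $\tau$ the modified process moves as it does under $\Prob_0$. Therefore
\[
\E_0\Big[\sum_{s\le t}D_s(V_s)\,\Big|\,V_t\Big]=\rho_t(V_t,\theta)-a_t(V_t,\theta)\le\Lambda B .
\]
Let $E_t$ be the event that $t$ is the \emph{last} hot time in $\{1,\ldots,N\}$. It depends only on $V_t,\ldots,V_N$. By the Markov property,
\[
\mathbb Q_\theta(\tau\le N)=\E_0\Big[\sum_{s\le N}D_s(V_s)\Big]=\sum_{t\le N}\E_0\Big[1_{E_t}\sum_{s\le t}D_s(V_s)\Big]\le\Lambda B\sum_{t\le N}\Prob_0(E_t),
\]
which is \eqref{eq:lastexit}.

\medskip\noindent\emph{Step 4: a potential attached to a target state.}
Fix a time $t$ and a state $v$. For $s\le t$ define
\[
f^{t,v}_s(u)=\frac{\Prob_0(V_t=v\mid V_s=u)}{\Prob_0(V_t=v)},\qquad
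F^{t,v}_s(\theta)=\E_0\big[\rho_s(V_s,\theta)\,f^{t,v}_s(V_s)^\alpha\big].
\]
In this step we drop the superscripts. The sequence $f_s(V_s)$ is a $\Prob_0$-martingale with mean one. The end values of the potential are
\begin{equation}\label{eq:ends}
F_0(\theta)=1,\qquad F_t(\theta)=\rho_t(v,\theta)\,\Prob_0(V_t=v)^{1/r}.
\end{equation}
For $y$ and $\xi$ as in \eqref{eq:onestep}, Taylor's theorem on $[0,\Lambda y]$ gives
\begin{equation}\label{eq:moment}
\E_0[(y+\xi)^r]\le y^r+\tbinom r2(\Lambda y)^{r-2}\lambda By\le y^r+ry^{r-1}\kappa\le(y+\kappa)^r .
\end{equation}
Take any set $U$ and any $s<t$, and form $y$ and $\xi$ at time $s$ and state $V_s$. Then
\begin{align*}
\E_\pi[1_UF_{s+1}]
&\stackrel{\textbf A}{=}\E_0\big[(y+\xi)\,f_{s+1}(V_{s+1})^\alpha\big]\\
&\stackrel{\textbf B}{\le}\E_0\Big[\E_0[(y+\xi)^r\mid V_s]^{1/r}\ \E_0[f_{s+1}(V_{s+1})\mid V_s]^\alpha\Big]\\
&\stackrel{\textbf C}{\le}\E_0\big[(y+\kappa)\,f_s(V_s)^\alpha\big]
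\ \stackrel{\textbf D}{\le}\ \E_\pi[1_UF_s]+\kappa .
\end{align*}
Here \textbf A is \eqref{eq:rec}, and \textbf B is H\"older's inequality conditionally on $V_s$. In \textbf C we used \eqref{eq:moment} and the martingale property, and in \textbf D we used $\E_0[f_s(V_s)^\alpha]\le1$.

For an interval $I=(i,j]$ with $j\le t$, put $A_I(t,v,\theta)=F_j^{t,v}(\theta)-F_i^{t,v}(\theta)$. Choose $U=\{\theta:A_I(t,v,\theta)>0\}$ and sum over $s=i,\ldots,j-1$. This yields
\begin{equation}\label{eq:incr}
\E_\pi\big[A_I(t,v,\theta)^+\big]\le|I|\,\kappa\qquad\text{for every }t\ge j\text{ and every }v .
\end{equation}

\medskip\noindent\emph{Step 5: along one path, few targets are really different.}
Let $\ell=\lfloor\log_2N\rfloor+1$, $\eta=1/(2\ell)$ and $\epsilon=(\eta/(2\Lambda B))^2$. Fix $I=(i,j]\subseteq(0,N]$. We claim that
\begin{equation}\label{eq:maximal}
(\pi\times\Prob_0)\Big(\max_{j\le t\le N}A_I(t,V_t,\theta)>2\eta\Big)\le\Big(1+\frac{2\log S}{\epsilon^2}\Big)\frac{|I|\,\kappa}{\eta}.
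\end{equation}
A union bound over $t$ would cost a factor of $N$ here.

For $t\ge j$ let $q_t=\Prob_0(V_j\in\cdot\mid V_t)$. We first check that $A_I$ depends continuously on $q_t$. By Bayes' rule, $f_s^{t,v}$ is the density of $\Prob_0(V_s\in\cdot\mid V_t=v)$ with respect to $\Prob_0(V_s\in\cdot)$. Using \eqref{eq:cap}, the inequality $|z^\alpha-z'^\alpha|\le|z-z'|^\alpha$ and Jensen's inequality,
\[
\big|F_s^{t,v}(\theta)-F_s^{t',v'}(\theta)\big|\le\Lambda B\,\big\|\Prob_0(V_s\in\cdot\mid V_t=v)-\Prob_0(V_s\in\cdot\mid V_{t'}=v')\big\|_1^\alpha .
\]
For $t,t'\ge j$, the two conditional laws at $s=i$ are the images of those at $s=j$ under one Markov kernel, so their distance is no larger. As $\alpha\ge1/2$ and $\epsilon\le1$, we conclude that for every $\theta$,
\begin{equation}\label{eq:cont}
\|q_t-q_{t'}\|_1\le\epsilon\quad\Longrightarrow\quad|A_I(t,V_t,\theta)-A_I(t',V_{t'},\theta)|\le2\Lambda B\sqrt\epsilon=\eta .
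\end{equation}

By the Markov property, $q_t=\Prob_0(V_j\in\cdot\mid V_t,\ldots,V_N)$. Hence $q_N,q_{N-1},\ldots,q_j$ is a martingale. Let $\sigma_0=N$. Given $\sigma_m$, let $\sigma_{m+1}$ be the largest $t\in[j,\sigma_m)$ with $\|q_t-q_{\sigma_m}\|_1>\epsilon$, and call this a jump. If there is no such $t$, set $\sigma_{m+1}=j$ and count no jump. These are bounded stopping times in reversed time. By optional stopping, with $\mathrm H$ denoting entropy,
\[
\E_0\big[d_{\mathrm{KL}}(q_{\sigma_{m+1}},q_{\sigma_m})\big]=\E_0[\mathrm H(q_{\sigma_m})]-\E_0[\mathrm H(q_{\sigma_{m+1}})].
\]
The sum over $m$ is at most $\log S$. By Pinsker's inequality each jump contributes at least $\epsilon^2/2$ to the divergence. So the number $\nu$ of jumps satisfies $\E_0[\nu]\le2\epsilon^{-2}\log S$.

Now fix a path of states. Every $q_t$ with $j\le t\le N$ is within $\epsilon$ of one of $q_{\sigma_0},\ldots,q_{\sigma_\nu}$. By \eqref{eq:cont}, the event in \eqref{eq:maximal} forces $A_I(\sigma_m,V_{\sigma_m},\theta)>\eta$ for some $m\le\nu$. The times $\sigma_m$ do not depend on $\theta$. By \eqref{eq:incr} and Markov's inequality, the set of such $\theta$ has $\pi$-measure at most $(\nu+1)|I|\kappa/\eta$. Averaging over the path proves \eqref{eq:maximal}.

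\medskip\noindent\emph{Step 6: conclusion.}
Apply \eqref{eq:maximal} to all dyadic intervals of integer length contained in $(0,N]$. Their total length is at most $\ell N$, and every $(0,t]$ is a disjoint union of at most $\ell$ of them. If none of the events in \eqref{eq:maximal} occurs, then by \eqref{eq:ends},
\[
\rho_t(v,\theta)\,\Prob_0(V_t=v)^{1/r}\le1+2\eta\ell=2
\]
at every pair $(t,v)$ on the path. Such a pair can be hot only if $\Prob_0(V_t=v)<(2/B)^r$. The $\Prob_0$-probability of visiting a pair this unlikely is at most $NS(2/B)^r$. This bounds $\E_\pi[\Prob_0(\tau\le N)]$. Together with Steps 2 and 3, it shows that the distance in the proposition is at most
\begin{equation}\label{eq:total}
\sqrt{\frac{N\lambda B}2}\ +\ \Lambda B\,NS\Big(\frac2B\Big)^r\ +\ \Lambda B\Big(1+\frac{2\log S}{\epsilon^2}\Big)\frac{\ell N\kappa}{\eta}.
\end{equation}

We have $r\ge3$ and $(r-1)G_0\ge\log(NS)+\log\Lambda$. The middle term equals $2\Lambda NS(10e^{G_0})^{-(r-1)}$, so it is at most $1/50$. Next, $\Lambda^r\le e^{3G_0}$, $\log(NS)\le G_0^2/\log2$ and $G_0\ge\log2$. It follows that each of $r$, $B$, $\ell$, $1/\eta$, $1/\epsilon$ and $\log S$ is at most $e^{cG_0}$. The other two terms of \eqref{eq:total} therefore sum to at most $(N\lambda e^{cG_0})^{1/2}+N\lambda e^{cG_0}$. This is below $1/20$ when $C_0$ is large enough.
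\end{proof}

A slot can hold infinitely many bits, so Proposition \ref{prop:finite} does not apply directly to Definition \ref{def:memory}. We get around this by drawing the stream from a database of reference samples, using importance resampling \cite{rubin}. A stored observation is then just an address in the database.

\begin{thm}\label{thm:stream}
Assume \eqref{eq:lr}. Run a detector with memory $(M,w)$ for $N\ge2$ steps, from any fixed starting time, tape and memory contents. Let $P(p)$ be the probability of an alarm during these steps when the observations are i.i.d.\ with law $p$. If a finitely supported prior $\pi$ on $\mc A$ satisfies $N\lambda(\pi)\le e^{-C_1G(N)}$, then
\[
\big|\E_\pi[P(p)]-P(p_0)\big|\le1/4 .
\]
\end{thm}
\begin{proof}
Write $G=G(N)$ and $K=\lceil(Ne^{C_1G})^4\rceil$. For each step draw a new, independent database $z_1,\ldots,z_K$ from $p_0$, and let $\bar L_p=K^{-1}\sum_iL_p(z_i)$. We choose an index $i$ and feed $z_i$ to the detector. With no change, $i$ is uniform. Under the alternative $p$, it has density
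\[
L'_p(i)=\begin{cases}L_p(z_i)/\bar L_p&\text{if }\bar L_p\ge1/2,\\1&\text{otherwise,}\end{cases}
\]
with respect to the uniform law. Note that $L'_p\le2\Lambda$.

\emph{The inputs have nearly the right law.} With no change, $z_i$ has law $p_0$. For the alternative, compare the two densities $L_p'(i)$ and $L_p(z_i)$ on pairs consisting of a database and an index. Under the second, $z_i$ has law exactly $p$. The average over $i$ of their absolute difference is $|1-\bar L_p|$ if $\bar L_p\ge1/2$. Otherwise it is at most $3/2\le3|1-\bar L_p|$. Since $\bar L_p$ has mean $1$ and variance at most $\Lambda/K$, the $N$ inputs are within total variation distance $2N\sqrt{\Lambda/K}$ of an i.i.d.\ sample from $p$.

\emph{The spectral bound survives.} Regard $\Delta(z)=(\Delta_p(z))_p$ as a vector in $L^2(\pi)$, of norm at most $\Lambda$. Let $\hat\Gamma=K^{-1}\sum_i\Delta(z_i)\otimes\Delta(z_i)$. Its mean $\Gamma$ has operator norm $\lambda(\pi)$, and $\E\|\hat\Gamma-\Gamma\|_{\mathrm{HS}}^2\le\Lambda^4/K$. So, except with probability $N\Lambda^4/\sqrt K$, all $N$ databases satisfy
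\begin{equation}\label{eq:gooddb}
\|\hat\Gamma\|\le\lambda(\pi)+K^{-1/4}\le2e^{-C_1G}/N .
\end{equation}
Given $\zeta$, let $\tilde\zeta(p)=\zeta(p)/\bar L_p$ if $\bar L_p\ge1/2$ and $\tilde\zeta(p)=0$ otherwise. The function $i\mapsto\E_\pi[\zeta(p)(L'_p(i)-1)]$ is obtained from $i\mapsto\E_\pi[\tilde\zeta(p)\Delta_p(z_i)]$ by subtracting its mean. Its mean square is therefore at most $\|\hat\Gamma\|\,\E_\pi[\tilde\zeta^2]\le4\|\hat\Gamma\|\,\E_\pi[\zeta^2]$. Under \eqref{eq:gooddb}, the stream of indices satisfies \eqref{eq:spectral} with $N\lambda=8e^{-C_1G}$.

\emph{The machine has few states.} Fix the databases. Each slot holds its initial content or one of $NK$ points. With one more bit to record an alarm, the detector reads the indices with $S\le2^{M+1}(NK+1)^w$ states. For $C_1\ge1$,
\[
\log(NS)\log(2\Lambda)\le c\big(M+(w+1)\log N+C_1wG\big)\log\Lambda\le cC_1G^2 .
\]
So the quantity $G_0$ of Proposition \ref{prop:finite}, formed with $2\Lambda$, is at most $c\sqrt{C_1}\,G$. If $C_1$ is large enough then $8e^{-C_1G}\le e^{-C_0G_0}$, and the proposition applies whenever \eqref{eq:gooddb} holds.

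Adding the three errors, the difference of the alarm probabilities is at most
\[
\frac1{10}+\frac{N\Lambda^4}{\sqrt K}+2N\sqrt{\frac\Lambda K}\ \le\ \frac1{10}+3\Lambda^4e^{-2C_1G}.
\]
Since $G\ge\log\Lambda\ge\log2$, this is at most $1/4$ for large $C_1$.
\end{proof}

\section{Sharpness of the bounds}\label{sect:sharp}

\begin{example}[The KCUSUM needs the square]
Let $p_0$ be uniform on $\{-1,1\}$, and let $\mc A$ consist of the two laws with mean $\pm\varepsilon$. Then $\lambda_*=\varepsilon^2$, and Algorithm \ref{algo:proj} has delay $O(\varepsilon^{-2}\log\gamma)$. For every kernel on this space, $g$ is a fixed multiple of $(x-y)(x'-y')$. This product takes the values $4,-4,0$ with probabilities $\frac18,\frac18,\frac34$ before the change, and $\frac{1+\varepsilon^2}8,\frac{1-\varepsilon^2}8,\frac34$ after it. The Kullback--Leibler divergence is at most the $\chi^2$ divergence, which is $\varepsilon^4/4$.

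Suppose a KCUSUM has $\ESADD\le n$ and $\ARL\ge16n$. The window in \eqref{eq:win0} and \eqref{eq:win1} consists of $2n$ complete blocks, so Pinsker's inequality gives $1/2\le\sqrt{n\varepsilon^4/4}$. Thus $n\ge\varepsilon^{-4}$ for every kernel, and the exponent $2$ in Corollary \ref{cor:universal}(a) cannot be lowered.
\exend
\end{example}

\begin{example}[The memory limits are needed]
Let an observation consist of $J$ independent uniform vectors in $\mathbb F_q^{\,r}$, one for each of $J$ channels. After the change, one unknown channel is uniform on an unknown hyperplane through the origin. Here $\Lambda=q$. There are at least $Jq^{r-1}$ alternatives, and their functions $\Delta_p$ are orthogonal with squared norm $q-1$. Hence $1/\lambda_*\ge Jq^{r-2}$.

Consider a detector that visits the channels in turn, for $b=r+\lceil\log_q(16(J+1))\rceil$ steps each. It maintains a basis for the span of the vectors seen during a visit, and raises an alarm if that span is a proper subspace at the end of the visit. Its delay is at most $n=(J+1)b$. A visit causes a false alarm with probability at most $q^{r-b}$, so $\ARL\ge16n$. The basis fits in $M=\lceil r^2\log_2q\rceil$ bits, or in $w=r$ slots and a counter. We have
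\[
\frac1{n\lambda_*}\ \ge\ \frac{q^{r-2}}{2b},
\]
and $r\log q$ has the order of $\sqrt{M\log\Lambda}$ in the first implementation and of $w\log\Lambda$ in the second. So both of these terms are needed in \eqref{eq:G}.

In particular, take $q=2$ and $J=\lceil2^{r/a}\rceil$ for a fixed $a>0$. Then $(a^2+o(1))\log_2^2n$ bits, or $(a+o(1))\log_2n$ slots, give delay $n$ while $1/\lambda_*\ge n^{1+a-o(1)}$. By Corollary \ref{cor:char}, detectors with $O(\log n)$ bits have delay at least $n^{1+a-o(1)}$ at $\gamma=1/\lambda_*$. Neither $M=o(\log^2n)$ nor $w=o(\log n)$ can therefore be relaxed in Corollary \ref{cor:universal}(b). Finally, taking $r=3$, $J=1$ and $q\to\infty$ shows that Theorem \ref{thm:converse} needs some control on the likelihood ratios.
\exend
\end{example}

The square root in \eqref{eq:G} also settles the order of the memory needed for parity learning. In that problem $\theta$ is uniform on $\mathbb F_2^d$, and the examples are pairs $(a,a\cdot\theta)$ with $a$ independent and uniform.

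\begin{cor}\label{cor:parity}
Let $d\ge2$ and $0\le s\le d$. Suppose a one-pass randomized learner keeps $M$ bits between examples, reads at most $2^{d-s}$ examples, and recovers $\theta$ from its final state with probability at least $2/3$. Then $M=\Omega(d+s^2)$.
\end{cor}
\begin{proof}
For a fixed tape there are at most $2^M$ outputs, so $M\ge d-1$. Let $p_0$ be uniform on $\mathbb F_2^d\times\mathbb F_2$. Then $\Lambda=2$, and the functions $\Delta_\theta(a,z)=(-1)^{z+a\cdot\theta}$ are orthonormal. The uniform prior has $\lambda(\pi)=2^{-d}$.

Run the learner, and then raise an alarm if its answer fits three further examples. This takes $M+1$ bits and $N\le2^{d-s+2}$ steps. The alarm probability is $1/8$ under $p_0$, and at least $2/3$ on average over $\theta$. Theorem \ref{thm:stream} with $w=0$ gives $2^{2-s}>e^{-C_1G(N)}$. Since $G(N)=O(\sqrt{M+d})=O(\sqrt M)$, we get $s=O(\sqrt M)$.
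\end{proof}

This matches the $O(d+s^2)$ upper bound in \cite{parity}. In particular, $O(d)$ bits do not suffice when $s=d^{3/5}$.

\section{Conclusion}

For independent observations with bounded likelihood ratios, a family of changes that can be detected with delay $n$, using $o(\log^2n)$ bits and $o(\log n)$ stored observations, is separated from the reference distribution by a single normalized kernel, with squared MMD at least $n^{-1-o(1)}$. Up to factors of $n^{o(1)}\log\gamma$, the KCUSUM then achieves the square of that delay, and its projected version achieves the delay itself. In this memory range, and to this accuracy, designing a detector comes down to choosing a kernel.

Two questions remain. First, our kernel is built from $p_0$ and $\mc A$, and it would be useful to know when a comparable one can be learned efficiently from reference samples. Second, Corollary \ref{cor:char} absorbs $\log\gamma$ into the factor $n_*^{o(1)}$, so it does not determine how the optimal low-memory delay of a given family grows with $\gamma$.

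\section*{Appendix}

\subsubsection*{Proof of Proposition \ref{prop:cusum}}
Let $S_i=v_1+\cdots+v_i$. Under $\Prob_\infty$ the sequence $e^{\beta S_i}$ is a non-negative supermartingale, so $\Prob_\infty(\sup_iS_i>h)\le e^{-\beta h}$. Theorem 2 of \cite{lorden71} states that if a one-sided test stops with probability at most $\alpha$, then the earliest stopping time among copies of it started at every index has mean at least $1/\alpha$. Hence the mean number of blocks until a false alarm is at least $e^{\beta h}$.

For the delay, a new block begins fewer than $b$ steps after the change. From that block on, the increments are i.i.d.\ and independent of the past, and $Z$ dominates their partial sums. By Corollary 1 of \cite{lorden70}, a random walk whose increments have mean at least $\mu>0$ and satisfy $\E[(v^+)^2]\le\sigma^2$ exceeds $h$ within $h/\mu+\sigma^2/\mu^2$ steps on average.
\exend

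\subsubsection*{Proof of Lemma \ref{lem:dual}}
Let $\lambda'=\inf_\pi\lambda(\pi)$. For a normalized kernel, \eqref{eq:mmd} gives $\E_\pi[d_k(p_0,p)^2]\le\lambda(\pi)\sum_j\|\psi_j\|^2\le\lambda(\pi)$. Hence $\lambda_*\le\lambda'$.

Let $\mc K$ be the set of positive operators on $L^2(p_0)$ with trace at most one. It is convex, and it is compact in the weak operator topology. Each map $K\mapsto\langle\Delta_p,K\Delta_p\rangle$ is linear and continuous, and $\max_{K\in\mc K}\E_\pi\langle\Delta_p,K\Delta_p\rangle=\lambda(\pi)$. By the minimax theorem \cite{sion}, for each finite subfamily of $\mc A$ some $K\in\mc K$ satisfies $\langle\Delta_p,K\Delta_p\rangle\ge\lambda'$ on that subfamily. By compactness, one $K$ does so on all of $\mc A$.

Write $K=\sum_j\mu_j\,\varphi_j\otimes\varphi_j$, with $\varphi_j$ orthonormal and $\mu_1\ge\mu_2\ge\cdots$. Set $\psi_j=\sqrt{\mu_j}\,\varphi_j$, padded with zeros if the rank is finite. Then $\sum_j\psi_j^2$ is finite outside a $p_0$-null set, on which we put $\psi=0$. The resulting kernel is normalized and has $d_k(p_0,p)^2=\langle\Delta_p,K\Delta_p\rangle\ge\lambda'$. So $\lambda_*=\lambda'$.

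Finally, $\mu_j\le1/j$. By Bessel's inequality, the terms with $j>J$ contribute at most $\|\Delta_p\|^2/J\le\lambda/2$ to \eqref{eq:mmd}. This proves \eqref{eq:features}.
\exend

\end{document}
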